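\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}

\title{The possible convergence rates of the gap between\\ the grid and P\'olya bounds over the simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum of a form of degree $d$ over the standard simplex lies between a lower bound coming from P\'olya's theorem and the minimum over the grid with denominator $r$. In the worst case the gap between these bounds has order $1/r$. We ask which rates the gap can have for an individual form. Although both bounds are minima over lattice points, we prove that the gap is either eventually zero or asymptotic to $cr^{-\theta}$, where $\theta$ is rational and $c$ is algebraic over the coefficients. The exponents that occur are exactly $1,2$ for quadratics and $1,\frac32,2,3$ for cubics. For $d\ge4$ every rational number in $[1,d-\frac52]$ occurs, and the only exponent above $d-1$ is $d$. We also show that the error of the grid bound is at most a constant times the square of the error of the P\'olya bound.
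\end{abstract}

\section{Introduction and preliminaries}

Let $f$ be a real form of degree $d\ge2$, and let $\underline f$ and $\overline f$ be its least and greatest values on the standard simplex
$$\Delta_n:=\{x\in\R^n_+: x_1+\dots+x_n=1\}.$$
Computing $\underline f$ is NP-hard already for $d=2$, by the Motzkin--Straus formula for the stability number \cite{MS}. For each integer $r\ge d$ one can enclose $\underline f$ between the P\'olya bound $f_{\min}^{(r-d)}$ and the grid bound $f_{\Delta(n,r)}$, both recalled below. For fixed $d$ these bounds give a polynomial time approximation scheme \cite{BK,KLP}. Sun \cite{Sun} studies the length of the enclosing interval,
$$G_r:=f_{\Delta(n,r)}-f_{\min}^{(r-d)},$$
proves bounds of order $(\overline f-\underline f)/r$ for it, and observes that the order $1/r$ is attained.

This describes the worst case. Here we ask: \emph{which convergence rates can $G_r$ have for an individual form?} It is not clear that there is a rate at all, because both bounds are minima of polynomials over lattice points. Indeed, the error of the grid bound can oscillate forever (Example \ref{ex:irr}). We show that $G_r$ nevertheless follows an exact power law unless it vanishes eventually. The set of possible exponents is finite in degrees $2$ and $3$, and contains all rationals of an interval from degree $4$ on.

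\subsubsection*{Notation}
We write $\cH_{n,d}$ for the real forms of degree $d$ in $n$ variables, $\N$ for the nonnegative integers, and $e_i$ for the unit vectors. We put $|y|:=\sum_i y_i$ and $I(n,r):=\{\alpha\in\N^n:|\alpha|=r\}$. Falling factorials are $t^{\underline k}:=t(t-1)\cdots(t-k+1)$ and $y^{\underline\beta}:=\prod_i y_i^{\underline{\beta_i}}$. The notation $a_r\sim b_r$ means $a_r/b_r\to1$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $f$, and hence on $n$ and $d$.

\subsubsection*{The grid bound and the P\'olya bound}
The number $f_{\Delta(n,r)}$ is the minimum of $f$ over $\Delta(n,r):=\{\alpha/r:\alpha\in I(n,r)\}$. Rounding the coordinates of $rx$ up or down shows that every $x\in\Delta_n$ is within $1/r$, in the maximum norm, of a grid point whose support lies in that of $x$.

The number $f_{\min}^{(r-d)}$ is the largest $\lambda$ for which $|x|^{r-d}(f-\lambda|x|^d)$ has no negative coefficient. It is nondecreasing in $r$, and it tends to $\underline f$ by P\'olya's theorem. For $f=\sum_\beta f_\beta x^\beta$ one has (see \cite{PR} and \cite[Lemma 1]{Sun})
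\begin{equation}\label{eq:formula}
f_{\min}^{(r-d)}=\min_{\alpha\in I(n,r)}\frac{P_f(\alpha)}{r^{\underline d}},
\qquad\text{where } P_f(y):=\sum_{\beta\in I(n,d)}f_\beta\, y^{\underline\beta}.
\end{equation}
We denote the P\'olya error by $E_r:=\underline f-f_{\min}^{(r-d)}$.

By the Vandermonde--Chu identity, subtracting $\lambda|x|^d$ from $f$ subtracts $\lambda|y|^{\underline d}$ from $P_f$. This changes neither $E_r$ nor $G_r$. So we may assume that $f$ is \emph{normalized}, meaning $\underline f=0$. Then $f\ge0$ on $\R^n_+$, and we put
$$M_r=M_r(f):=-\min_{\alpha\in I(n,r)}P_f(\alpha).$$
Thus $M_r=r^{\underline d}E_r$ for $r\ge d$, and $M_r=0$ for $r<d$.

\subsubsection*{Relaxing integrality in the P\'olya bound}
Our main tool says that the large coordinates in (\ref{eq:formula}) may be taken real, at the cost of increasing $r$ by an arbitrarily small proportion. For an integer $K$ let
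$$W_K:=\{0,1,\dots,K-1\}\cup[K,\infty).$$
This set contains $\N$ and is semialgebraic.

\begin{lemma}\label{lem:real}
For every $d$ and $\epsilon>0$ there is an integer $K=K(d,\epsilon)\ge d$ such that, for all $n$, all $f\in\cH_{n,d}$ and all $r\ge d$,
$$P_f(y)\ge f_{\min}^{(r-d)}\,|y|^{\underline d}\qquad\text{for all } y\in W_K^n \text{ with } |y|\ge(1+\epsilon)r+nK.$$
\end{lemma}

\begin{proof}
Fix $p$ with $1/(1+\epsilon)<p<1$. We first find $K$ and, for each $t\in W_K$, a random variable $X_t$ with finitely many values in $\N$, such that
\begin{equation}\label{eq:mom}
\Ex X_t^{\underline k}=p^kt^{\underline k}\quad(0\le k\le d),
\qquad\text{and}\qquad X_t\ge\frac{t}{1+\epsilon}\ \text{ if } t\ge K.
\end{equation}
For integer $t$ the binomial law $\mathrm{Bin}(t,p)$ has these factorial moments. We use it for $t<K$.

For real $t>0$, define a linear functional $\Lambda_t$ on polynomials in $z$ of degree at most $d$ by $\Lambda_t(z^{\underline k})=p^kt^{\underline k}$. Put $v=\sqrt{p(1-p)t}$ and $\mu_k(t)=v^{-k}\Lambda_t((z-pt)^k)$. For integer $t$ this is a standardized binomial moment, so it tends to the $k$-th moment $\mu_k$ of the standard Gaussian. Since $\mu_k(t)$ is a polynomial in $t$ divided by $t^{k/2}$, it has the same limit as $t\to\infty$ through the reals.

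Gauss--Hermite quadrature gives nodes $\xi_0<\dots<\xi_d$ and weights $w_j>0$ with $\sum_jw_j\xi_j^k=\mu_k$ for $0\le k\le d$. Let $z_j=\lfloor pt+\xi_jv\rfloor$. For large $t$ these integers are distinct and at least $t/(1+\epsilon)$. The Vandermonde system
$$\sum_{j=0}^d w_j(t)\Big(\frac{z_j-pt}{v}\Big)^k=\mu_k(t)\qquad(0\le k\le d)$$
converges to the nonsingular system satisfied by the $w_j$. Hence $w_j(t)\to w_j>0$. Choose $K\ge d$ so that for all $t\ge K$ the $z_j$ have the stated properties and all $w_j(t)>0$. The variable $X_t$ that equals $z_j$ with probability $w_j(t)$ represents $\Lambda_t$, and so satisfies (\ref{eq:mom}).

Now let $y$ be as in the statement, and let $X$ have independent coordinates distributed as $X_{y_1},\dots,X_{y_n}$. Then always $|X|\ge(|y|-nK)/(1+\epsilon)\ge r$. Put $g=f-f_{\min}^{(r-d)}|x|^d$. By (\ref{eq:formula}) and monotonicity, $P_g(\alpha)\ge0$ for all $\alpha\in\N^n$ with $|\alpha|\ge r$. As $g$ is homogeneous, (\ref{eq:mom}) gives
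$$0\le\Ex P_g(X)=p^dP_g(y)=p^d\big(P_f(y)-f_{\min}^{(r-d)}|y|^{\underline d}\big).$$
This is the claimed inequality.
\end{proof}

In particular, real points can be used to bound the P\'olya error from below.

\begin{lemma}\label{lem:test}
Let $f$ be normalized, $b>0$ and $\sigma\in\R$. Suppose that for all large $s$ there is $y(s)\in\R^n_+$ with $P_f(y(s))\le-bs^\sigma$, where $|y(s)|\sim s$ and each coordinate of $y(s)$ is identically zero or tends to infinity. Then $M_r=\Omega(r^\sigma)$.
\end{lemma}

\begin{proof}
For large $r$, Lemma \ref{lem:real} with $\epsilon=1$ applies to $y=y(3r)$. It gives $E_r|y|^{\underline d}\ge b(3r)^\sigma$.
\end{proof}

\subsubsection*{The term of order $1/r$}
Put $Lf:=\frac12\sum_ix_i\,\partial_i^2f$. Expanding the falling factorials gives
\begin{equation}\label{eq:exp}
P_f(y)=f(y)-Lf(y)+O(|y|^{d-2})\qquad(y\in\R^n_+,\ |y|\ge1).
\end{equation}
The next lemma is a routine consequence of (\ref{eq:exp}) and of the rounding argument of \cite{KLSV}.

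\begin{lemma}\label{lem:first}
If $f$ is normalized and $Z$ is its zero set in $\Delta_n$, then $\lim rG_r=\lim rE_r=\max_{x\in Z}Lf(x)$.
\end{lemma}

\begin{proof}
Let $x^*\in Z$ and round it to a grid point $x$ as above. Since $\partial_if(x^*)=0$ whenever $x_i^*>0$, we have $f(x)=O(r^{-2})$. So $G_r-E_r=O(r^{-2})$, and (\ref{eq:exp}) at $y=rx$ gives $\liminf rE_r\ge Lf(x^*)$. Conversely, let $rx^{(r)}$ attain the minimum in (\ref{eq:formula}). By (\ref{eq:exp}),
$$0\le r^{1-d}M_r=Lf(x^{(r)})-rf(x^{(r)})+O(1/r).$$
Hence all limit points of $x^{(r)}$ lie in $Z$, and $\limsup rE_r\le\max_ZLf$.
\end{proof}

\subsubsection*{Contribution of the paper}
Our main result holds for arbitrary real coefficients, with no assumption on the minimizers.

\begin{theorem}\label{thm:main}
Let $f\in\cH_{n,d}$ with $d\ge2$.
\begin{enumerate}
\item[(i)] The grid error satisfies $f_{\Delta(n,r)}-\underline f=O(E_r^2)$.
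\item[(ii)] Either $G_r=0$ for all large $r$, or
$$G_r\sim E_r\sim c\,r^{-\theta},$$
where $\theta$ is rational and $c>0$ is algebraic over the field generated by the coefficients of $f$.
\item[(iii)] In the second case, either $1\le\theta\le d-1$ or $\theta=d$.
\end{enumerate}
\end{theorem}

We call $\theta$ the \emph{exponent} of $f$. Let $\cR_d$ be the set of exponents of forms of degree $d$ in any number of variables. Multiplying $f$ by $|x|$ does not change $G_r$ for $r>d$, so $\cR_d\subseteq\cR_{d+1}$. We prove that
$$\cR_2=\{1,2\},\qquad \cR_3=\{1,\tfrac32,2,3\},\qquad \cR_d\supseteq\Q\cap[1,d-\tfrac52]\quad(d\ge4).$$

Earlier work treats the two extremes. Bounds of order $1/r$ are proved in \cite{PR,BK,KLP,Y,Sun}. Castle, Powers and Reznick \cite{CPR} characterize the forms for which the P\'olya bound is exact at a finite level, and Sa\u{g}ol and Y{\i}ld{\i}r{\i}m \cite{SY} study this question for quadratics. For the grid error of a fixed form, de Klerk, Laurent, Sun and Vera \cite{KLSV} prove the bound $O(1/r^2)$, removing a rationality assumption from \cite{KLSb}. For $n=2$, Erd\'elyi and Szabados \cite{ES} estimate the degree needed in P\'olya's theorem from the location of the complex zeros. To our knowledge, neither the existence of an exponent for a general form nor the set of possible exponents has been considered before.

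Factorial moments of multinomial and hypergeometric laws are used to analyze the grid bound in \cite{KLSa,KLSb}. Lemma \ref{lem:real} is in the same spirit. Its new feature is a law on the integers that imitates a binomial law with a non-integer number of trials.

\subsubsection*{Structure}
Sections \ref{sec:2}, \ref{sec:3} and \ref{sec:4} treat degrees two, three and four, taking Theorem \ref{thm:main} for granted. Section \ref{sec:gen} proves Theorem \ref{thm:main} without using those sections, and then constructs exponents in higher degrees.

\section{The quadratic case}\label{sec:2}

\begin{theorem}\label{thm:2}
One has $\cR_2=\{1,2\}$. More precisely, let $f=x^TQx$, let $Z$ be its set of minimizers on $\Delta_n$, and put
$$c_1:=\max_{x\in Z}\sum_{i=1}^nQ_{ii}x_i-\underline f.$$
If $c_1>0$, then $G_r\sim c_1/r$. Otherwise $G_r$ is eventually zero or $G_r\sim c/r^2$ for some $c>0$.
\end{theorem}

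\begin{proof}
We have $L(f-\underline f|x|^2)=\sum_i(Q_{ii}-\underline f)x_i$, so $rG_r\to c_1$ by Lemma \ref{lem:first}. Theorem \ref{thm:main} allows only the exponents $1$ and $2$. The examples below show that both occur.
\end{proof}

For comparison, \cite[Theorem 2]{Sun} gives $G_r\le(\max_iQ_{ii}-f_{\Delta(n,r)})/(r-1)$. In the true leading constant, the largest diagonal entry is replaced by an average of the diagonal entries, weighted by a minimizer.

\begin{example}\label{ex:irr}
Let $f=(x_1-\xi|x|)^2\in\cH_{2,2}$ with $\xi\in(0,1)$ irrational. Then $r^2(f_{\Delta(2,r)}-\underline f)=\mathrm{dist}(r\xi,\mathbb Z)^2$ is dense in $[0,\frac14]$, so the grid error follows no power law. In contrast, $G_r\sim\xi(1-\xi)/r$.
\end{example}

\begin{example}\label{ex:top}
For $d\ge2$, regard $f=x_1^d-x_1^{d-1}x_2+x_2^d$ as an element of $\cH_{3,d}$. It is positive on $\Delta_2$ and vanishes at $e_3$. The value $P_f(\alpha)$ depends only on $(\alpha_1,\alpha_2)$. It is negative at $(d-1,1)$ and, by P\'olya's theorem, at only finitely many pairs. So $M_r$ is eventually a positive constant, and $d\in\cR_d$.
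\end{example}

\section{The cubic case}\label{sec:3}

For cubics there is exactly one fractional exponent, however many variables are allowed.

\begin{theorem}\label{thm:3}
One has $\cR_3=\{1,\frac32,2,3\}$.
\end{theorem}

The proof uses the standard decomposition of a sequence by orders of magnitude. For a nonnegative cubic, no cancellation occurs in this decomposition.

\begin{lemma}\label{lem:flag}
Let $f\in\cH_{n,3}$ be nonnegative on $\R^n_+$, and let $y$ run through a sequence of nonzero points of $\R^n_+$. Along a subsequence one can write $y=\sum_{i=1}^mt_iv_i$, with fixed $v_i\in\Delta_n$, with $t_i>0$, and with $t_{i+1}=o(t_i)$. Moreover, if
$$g(z):=f\Big(\sum_iz_iv_i\Big)=\sum_{i\le j\le k}g_{ijk}z_iz_jz_k,$$
then $t_it_jt_k=O(f(y))$ whenever $g_{ijk}\ne0$.
\end{lemma}

\begin{proof}
Pass to a subsequence with $y/|y|\to v_1$, and let $t_1=\min\{y_l/(v_1)_l:(v_1)_l>0\}$. Then $t_1\sim|y|$. The remainder $y-t_1v_1$ is nonnegative, has size $o(t_1)$, and eventually has smaller support than $y$. Along a subsequence it is always zero or never zero, and in the latter case we repeat the construction. This ends after at most $n$ steps.

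Order the triples $i\le j\le k$ with $g_{ijk}\ne0$ componentwise. We claim that a minimal triple has $g_{ijk}>0$. Set all variables other than $z_i,z_j,z_k$ to zero. If $i<j<k$, the remaining cubic monomials that precede $z_iz_jz_k$ lexicographically have the triples $(i,i,i)$, $(i,i,j)$, $(i,i,k)$ and $(i,j,j)$. These are componentwise smaller than $(i,j,k)$, so their coefficients vanish. The same holds when indices coincide: $(i,i,k)$ is preceded only by $(i,i,i)$, and $(i,k,k)$ only by $(i,i,i)$ and $(i,i,k)$. Thus $g_{ijk}$ is the lexicographically leading coefficient of a polynomial that is nonnegative on an orthant. This proves the claim.

In $f(y)=g(t)$, each term with a non-minimal triple is of smaller order than some term with a minimal triple. The latter terms are all positive, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
The four values occur by Theorem \ref{thm:2} and Examples \ref{ex:top} and \ref{ex:32}. By Theorem \ref{thm:main}, it remains to show that a normalized cubic $f$ with exponent $\theta<2$ has $\theta\in\{1,\frac32\}$.

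For $y\in\R^n_+$ we have $0\le f(y+y_le_l)+f(y-y_le_l)=2f(y)+y_l^2\partial_l^2f(y)$. Therefore
\begin{equation}\label{eq:Llow}
Lf(y)\ge-f(y)\sum_{l:\,y_l>0}\frac1{y_l}.
\end{equation}
Let $\alpha\in I(n,r)$ attain the minimum in (\ref{eq:formula}). Since $P_f(y)=f(y)-Lf(y)+2\sum_lf(e_l)y_l$ and $f(e_l)\ge0$, we have $f(\alpha)+M_r\le Lf(\alpha)$.

Write $\alpha=\sum_it_iv_i$ as in Lemma \ref{lem:flag}, and $(Lf)(\sum_iz_iv_i)=\sum_{i\le j}q_{ij}z_iz_j$. Along a further subsequence, a fixed pair $a\le b$ maximizes $t_at_b$ among the pairs with $q_{ab}\ne0$. Then
\begin{equation}\label{eq:ab}
f(\alpha)+M_r=O(t_at_b).
\end{equation}
We have $t_a\le r$, and $M_r/r\to\infty$ because $\theta<2$. Hence $t_b\to\infty$. So each of $t_a^3$, $t_a^2t_b$, $t_at_b^2$ is of larger order than $t_at_b$. By Lemma \ref{lem:flag} and (\ref{eq:ab}),
$$g_{aaa}=g_{aab}=g_{abb}=0.$$

If $a=b$, then $f(v_a)=0$ and $Lf(v_a)=q_{aa}\ne0$. By (\ref{eq:Llow}) this value is positive, and Lemma \ref{lem:first} gives $\theta=1$.

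Now let $a<b$. Then $q_{aa}=0$ by the choice of $(a,b)$, so
$$f(Av_a+Bv_b)=f(v_b)B^3,\qquad Lf(Av_a+Bv_b)=q_{ab}AB+q_{bb}B^2.$$
For $B=1$ and $A\to\infty$ the right side of (\ref{eq:Llow}) stays bounded. Hence $q_{ab}>0$. If $f(v_b)=0$, then for large $A$ the point $(Av_a+v_b)/(A+1)$ is a zero of $f$ with $Lf>0$, and again $\theta=1$.

Finally, suppose that $g_{bbb}=f(v_b)>0$. Lemma \ref{lem:flag} and (\ref{eq:ab}) give $t_b^3=O(t_at_b)$. So $t_b=O(\sqrt r)$ and $M_r=O(r^{3/2})$ along the subsequence, which shows $\theta\ge\frac32$. On the other hand, by (\ref{eq:exp}),
$$P_f(sv_a+\eta\sqrt s\,v_b)=\big(f(v_b)\eta^3-q_{ab}\eta\big)s^{3/2}+O(s).$$
For small $\eta>0$ the coefficient is negative, and Lemma \ref{lem:test} gives $\theta\le\frac32$.
\end{proof}

\begin{example}\label{ex:32}
Let $f=x_3(x_1-x_2)^2+x_1^3$. For $\alpha\in I(3,r)$,
$$P_f(\alpha)=\alpha_3\big((\alpha_2-\alpha_1)^{\underline2}-2\alpha_1\big)+\alpha_1^{\underline3}\ \ge\ \alpha_1^{\underline3}-2r\alpha_1.$$
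The minimum of the right side is asymptotic to $-\frac43r\sqrt{2r/3}$. So is the value of the left side at $\alpha_1=\alpha_2=\lfloor\sqrt{2r/3}\rfloor$. Hence $G_r\sim\frac{4\sqrt6}{9}\,r^{-3/2}$.
\end{example}

Sun proves the following worst-case bound and asks whether it is tight.

\begin{theorem}[{\cite[Theorem 4]{Sun}}]\label{thm:sun}
For $f\in\cH_{n,3}$ and $r\ge3$, one has $G_r\le\frac{4r}{(r-1)(r-2)}(\overline f-\underline f)$.
\end{theorem}

The next example shows that it is tight in the asymptotic sense.

\begin{example}
For $n\ge2$ let $f=\sum_{i=1}^n(x_i-|x|/n)^2(|x|-x_i)$. Its only zero on $\Delta_n$ is the barycenter, where $Lf=(1-1/n)^2$. On $\Delta_n$ we have $0\le f\le\sum_ix_i^2(1-x_i)+\frac1n\le\frac14+\frac1n$. By Lemma \ref{lem:first},
$$\lim_{r\to\infty}\frac{rG_r}{\overline f-\underline f}\ge\frac{4(1-1/n)^2}{1+4/n}.$$
So the factor $4$ in Theorem \ref{thm:sun} cannot be replaced by a smaller absolute constant.
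\end{example}

\section{The quartic case}\label{sec:4}

Lemma \ref{lem:flag} has no quartic analogue, as $(z_1z_3-z_2^2)^2$ shows. Squares of this kind produce infinitely many exponents. Chaining binomials is a familiar way to control \L ojasiewicz exponents; see for instance \cite{Kol}.

\begin{theorem}\label{thm:4}
Every rational number in $[1,\frac32]$ belongs to $\cR_4$.
\end{theorem}

\begin{proof}
We know that $1\in\cR_4$. Any other such number has the form $\theta=1+\frac a{a+k}$ with integers $1\le a\le k$. In the variables $x_0,u_0,\dots,u_k$, let $f=\sum_{i=0}^kg_i^2$, where
$$g_0=x_0u_a-u_0^2,\qquad g_i=u_0u_{i+1}-u_1u_i\quad(1\le i<k),\qquad g_k=u_0u_k.$$
This form is normalized. With $\Gamma(g):=\sum_xx\,(\partial g/\partial x)^2$, summed over all the variables, we have
\begin{equation}\label{eq:Gamma}
Lf=\sum_i\big(\Gamma(g_i)+2g_i\,Lg_i\big).
\end{equation}
We show that $M_r$ has order $r^{4-\theta}$.

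\emph{Lower bound.} For $t>0$ let $x(t)$ be the point with $x_0=1$ and $u_i=t^{a+i}$. At this point $g_i=0$ for $i<k$, and $g_k=t^{2a+k}$. Since $Lg_k=0$, we get $Lf\ge\Gamma(g_0)\ge u_ax_0^2=t^{2a}$. Choose $t$ with $t^{2a+2k}=1/(2s)$. By (\ref{eq:exp}),
$$P_f(sx(t))\le s^4t^{4a+2k}-s^3t^{2a}+O(s^2)=-\tfrac12s^3t^{2a}+O(s^2).$$
Here $s^3t^{2a}$ is a constant multiple of $s^{4-\theta}$. For $s\ge1$ all coordinates of $sx(t)$ are at least $\sqrt{s/2}$. So Lemma \ref{lem:test} gives $M_r=\Omega(r^{4-\theta})$.

\emph{Upper bound.} At a point of the simplex put $\delta=\sqrt f$, so that $-\delta\le g_i\le\delta$. Put $w_i=u_0u_i$ and $\lambda=2a/(2a+k)<1$. We claim that, uniformly on the simplex,
\begin{equation}\label{eq:w}
w_i=O(\delta^\lambda)\qquad(0\le i\le k).
\end{equation}
If $u_1\ge u_0$, then $w_0\le w_1$, and $w_i\le u_1u_i\le w_{i+1}+\delta$ for $1\le i<k$, and $w_k\le\delta$. So all $w_i$ are $O(\delta)$.

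If $u_1<u_0$, let $\tau=u_1/u_0$. Then $w_1=\tau w_0$ and $g_i=w_{i+1}-\tau w_i$ for $1\le i<k$, so $w_i=\tau^iu_0^2+O(\delta)$. The bounds on $g_k$ and $g_0$ now give
$$\tau^ku_0^2=O(\delta),\qquad u_0^3\le w_a+\delta=\tau^au_0^2+O(\delta).$$
If $u_0\le2\tau^a$, the first estimate gives $u_0^{2+k/a}=O(\delta)$. Otherwise the second gives $u_0^3=O(\delta)$, which implies the same bound because $k\ge a$. Thus $u_0^2=O(\delta^\lambda)$, and (\ref{eq:w}) follows.

Each monomial $m$ of each $g_i$ is at most $\max_jw_j+\delta$, and $\Gamma(m)\le4m$ on the simplex. Also $\Gamma(m-m')\le2\Gamma(m)+2\Gamma(m')$. So (\ref{eq:Gamma}) and (\ref{eq:w}) give $Lf\le C\delta^\lambda$ for a constant $C$. By (\ref{eq:exp}), every $x$ in the simplex satisfies
$$P_f(rx)\ge r^4\delta^2-Cr^3\delta^\lambda-O(r^2).$$
The sum of the first two terms is negative only if $\delta^{2-\lambda}<C/r$. Since $\lambda/(2-\lambda)=\theta-1$, we obtain $M_r=O(r^{4-\theta})$.
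\end{proof}

\section{The general case}\label{sec:gen}

We use two standard facts from real algebraic geometry \cite[Chapters 2 and 3]{BPR}. First, by the Tarski--Seidenberg theorem, a set defined by a first-order formula with coefficients in a subfield $F\subseteq\R$ is semialgebraic over $F$. In particular, a single number defined in this way is algebraic over $F$. Second, by Puiseux expansion, a semialgebraic function of $s$ is either zero for all large $s$ or asymptotic to $bs^q$, with $b\ne0$ and $q\in\Q$.

We also need a simple anti-concentration estimate, proved by the usual Schwartz--Zippel induction.

\begin{lemma}\label{lem:anti}
Let $A\in\R[y_1,\dots,y_k]$ be nonzero, with lexicographically leading monomial $y^\gamma$. There is $b>0$ such that, for independent $X_i$ with laws $\mathrm{Bin}(\alpha_i,\frac12)$ and all $\alpha_i$ large enough,
$$\Pr\Big(|A(X)|\ge b\prod_i\alpha_i^{\gamma_i/2}\Big)\ge\frac34.$$
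\end{lemma}

\begin{proof}
Each value of $X_i$ has probability at most $\alpha_i^{-1/2}$. Fix $\eta>0$ and a univariate polynomial of degree $\gamma_i$. Except with probability at most $\gamma_i(2\eta+\alpha_i^{-1/2})$, the point $X_i$ is at distance at least $\eta\sqrt{\alpha_i}$ from all its complex roots. Its absolute value at $X_i$ is then at least $(\eta\sqrt{\alpha_i})^{\gamma_i}$ times that of its leading coefficient. Apply this to $A$ as a polynomial in $y_1$, conditionally on $X_2,\dots,X_k$. Then apply it to the leading coefficient as a polynomial in $y_2$, and so on. For small $\eta$ and large $\alpha_i$, the exceptional probabilities add up to at most $\frac14$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\underline f$ is algebraic over the coefficients of $f$, we may assume that $f$ is normalized.

\medskip
\noindent\emph{(i) The grid error.} If $f$ vanishes at a vertex, the grid error is zero. Otherwise let $x^*\in\Delta_n$ be a zero of $f$. Let $h$ be obtained from $f$ by setting the variables outside the support $J$ of $x^*$ to zero. Then $h\ne0$. Let $m\ge1$ be the order of vanishing of $h$ at $x^*$. Rounding $x^*$ gives $f_{\Delta(n,r)}=O(r^{-m})$, so it suffices to prove $E_r=\Omega(r^{-m/2})$.

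Apply the linear map $x^\beta\mapsto y^{\underline\beta}$ to the Taylor expansion of $h$ at a point $a$. This gives
$$P_h(y)=\sum_\gamma\frac{\partial^\gamma h(a)}{\gamma!}\prod_{i\in J}C_{\gamma_i}(y_i;a_i),
\qquad C_k(t;a):=\sum_{j=0}^k\binom kj(-a)^{k-j}t^{\underline j}.$$
The $C_k$ are the Charlier polynomials, with generating function $\sum_kC_k(t;a)z^k/k!=e^{-az}(1+z)^t$. Substituting $t=a+u\sqrt a$ and $z/\sqrt a$ for $z$ yields the classical limit $a^{-k/2}C_k(a+u\sqrt a;a)\to\mathrm{He}_k(u)$ as $a\to\infty$. Here $\mathrm{He}_k$ are the monic orthogonal polynomials of the standard Gaussian.

Take $a=sx^*$, with $y_i(s)=a_i+u_i\sqrt{a_i}$ for $i\in J$ and $y_i(s)=0$ otherwise. The term with index $\gamma$ is $O(s^{d-|\gamma|/2})$, and it vanishes if $|\gamma|<m$. Hence
$$s^{m/2-d}P_f(y(s))\ \to\ H(u):=\sum_{|\gamma|=m}\frac{\partial^\gamma h(x^*)}{\gamma!}\prod_{i\in J}(x_i^*)^{\gamma_i/2}\,\mathrm{He}_{\gamma_i}(u_i).$$
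The polynomial $H$ is nonzero and has Gaussian mean zero. So $H(u)<0$ for some $u$, and Lemma \ref{lem:test} gives $E_r=\Omega(r^{-m/2})$.

\medskip
\noindent\emph{(ii) The power law.} If $E_r=0$ for some $r$, then $G_r=0$ for all large $r$, by monotonicity and (i). Assume from now on that all $E_r$ are positive. Then $G_r\sim E_r$ by (i).

Fix $\epsilon>0$ and let $K=K(d,\epsilon)$. For real $s\ge K$ define
$$\phi_\epsilon(s):=\max\big\{-P_f(y)/s^{\underline d}:\ y\in W_K^n,\ |y|=s\big\}.$$
The feasible set is compact and nonempty, and $\phi_\epsilon$ is semialgebraic. From $\N\subseteq W_K$ and Lemma \ref{lem:real} we get, for integers $r\ge K$,
\begin{equation}\label{eq:sandwich}
\phi_\epsilon\big((1+\epsilon)r+nK\big)\le E_r\le\phi_\epsilon(r).
\end{equation}
As $\phi_\epsilon$ is positive at the integers, $\phi_\epsilon(s)\sim b_\epsilon s^{-\theta}$ with $b_\epsilon>0$ and $\theta\in\Q$. By (\ref{eq:sandwich}),
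$$(1+\epsilon)^{-\theta}b_\epsilon\le\liminf r^\theta E_r\le\limsup r^\theta E_r\le b_\epsilon.$$
So $\theta$ does not depend on $\epsilon$, and the ratio of the upper to the lower limit is at most $(1+\epsilon)^\theta$ for every $\epsilon$. Therefore $r^\theta E_r$ tends to some $c>0$, and $c\le b_\epsilon\le(1+\epsilon)^\theta c$.

We now show that $c$ is algebraic. For each $r$ choose a minimizer $\alpha=\alpha^{(r)}$ in (\ref{eq:formula}). Pass to a subsequence along which the coordinates in a nonempty set $S$ tend to infinity, while the others form a constant integer vector $\kappa$. Put $R(z):=P_f(\kappa,z)$ for $z\in\R^S$. For real $T\ge0$ and large $s$ define
$$\psi(T,s):=\max\big\{-R(z)/s^{\underline d}:\ z\in[T,\infty)^S,\ |\kappa|+|z|=s\big\}.$$
This function is semialgebraic, so $c(T):=\lim_{s\to\infty}s^\theta\psi(T,s)$ exists in $[-\infty,\infty]$. Along the subsequence we eventually have $\psi(T,r)\ge E_r$, so $c(T)\ge c$. If $T\ge K(d,\epsilon)$, then $\psi(T,s)\le\phi_\epsilon(s)$, so $c(T)\le(1+\epsilon)^\theta c$. Consequently
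$$c=\lim_{T\to\infty}\ \lim_{s\to\infty}s^\theta\psi(T,s).$$
Since $\theta$ is rational, this is a first-order definition of $c$ over the field of coefficients of $f$.

\medskip
\noindent\emph{(iii) The range of $\theta$.} Lemma \ref{lem:first} gives $\theta\ge1$. Put $\sigma=d-\theta$, so that $M_r\sim cr^\sigma$. We must show that $\sigma=0$ or $\sigma\ge1$. Keep the subsequence and the notation $\alpha,S,\kappa,R$. Note that $R\ne0$, since $R(\alpha_S)=-M_r$.

Let $X$ have independent coordinates with laws $\mathrm{Bin}(\alpha_i,\frac12)$. Then $\Ex P_f(X)=2^{-d}P_f(\alpha)<0$, while $P_f(X)\ge-M_{|X|}$. Hence $\Ex|P_f(X)|\le2\,\Ex M_{|X|}$. The sum $|X|$ has law $\mathrm{Bin}(r,\frac12)$, so it is below $r/4$ only with exponentially small probability. It follows that $\Ex M_{|X|}=O(r^\sigma)$. Independently of $X_S$, the other coordinates of $X$ equal $\kappa$ with probability $2^{-|\kappa|}$. Therefore
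\begin{equation}\label{eq:L1}
\Ex|R(X_S)|=O(r^\sigma).
\end{equation}
By Lemma \ref{lem:anti}, for any ordering of the variables the leading monomial $z^\gamma$ of $R$ satisfies
\begin{equation}\label{eq:lead}
\prod_{i\in S}\alpha_i^{\gamma_i/2}=O(r^\sigma).
\end{equation}
In particular $\sigma\ge0$.

Suppose that $0<\sigma<1$. Then $M_j\le Cj^\sigma$ for all $j\in\N$ and some constant $C$. Obtain $\alpha'$ from $\alpha$ by setting to zero the coordinates in $S$ on which $R$ does not depend. Then $P_f(\alpha')=-M_r$, so $M_{|\alpha'|}\ge M_r$. As $\sigma>0$, this forces $|\alpha'|=\Omega(r)$. Thus, after renumbering and passing to a subsequence, $R$ depends on $z_1$ and $\alpha_1=\Omega(r)$.

Apply (\ref{eq:lead}) with $z_1$ as the first variable. Since $\sigma<1$, the degree of $R$ in $z_1$ is one. So $R=z_1A+B$, where $A\ne0$ and $B$ do not involve $z_1$. By Lemma \ref{lem:anti} for $A$, and by Markov's inequality with (\ref{eq:L1}), for large $r$ some value $z$ of $X_S$ satisfies
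$$|A(z)|\ge b,\qquad |R(z)|=O(r^\sigma),\qquad z_1\ge\alpha_1/4,$$
with $b>0$ fixed. Indeed, the first two events each have probability at least $\frac34$, and the probability of the third tends to $1$.

The two points $(\kappa,z\pm z_1e_1)$ lie in $\N^n$ and have coordinate sums at most $2r$. The values of $P_f$ there are $R(z)\pm z_1A(z)$, and one of these is at most $O(r^\sigma)-b\alpha_1/4$. So $\max_{j\le2r}M_j=\Omega(r)$, which contradicts $M_j\le Cj^\sigma$.
\end{proof}

Next we carry the exponents of Sections \ref{sec:3} and \ref{sec:4} to higher degrees.

\begin{theorem}\label{thm:d}
For every $d\ge4$,
$$\big(\Q\cap[1,d-\tfrac52]\big)\cup\{d-2,\,d-\tfrac32,\,d-1,\,d\}\ \subseteq\ \cR_d\ \subseteq\ \big(\Q\cap[1,d-1]\big)\cup\{d\}.$$
In particular, the exponents of forms of all degrees are exactly the rational numbers $\theta\ge1$.
\end{theorem}

\begin{proof}
The second inclusion is part of Theorem \ref{thm:main}. For the first, let $f$ be a normalized form of any degree $d\ge2$, with exponent $\theta$. For a new variable $z$, for $j\in\{2,3\}$ and for $N>0$, put
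$$F:=zf(x)+Nz^j(z+|x|)^{d+1-j}.$$
This form has degree $d+1$ and is normalized. If $|\alpha|+k=r$, the Vandermonde--Chu identity gives $P_F(\alpha,k)=kP_f(\alpha)+Nk^{\underline j}(r-j)^{\underline{d+1-j}}$. Hence
\begin{equation}\label{eq:lift}
M_r(F)=\max_{0\le k\le r}\Big\{kM_{r-k}(f)-Nk^{\underline j}\,(r-j)^{\underline{d+1-j}}\Big\}.
\end{equation}
Since $\theta\le d$, there is $C$ with $M_i(f)\le Cr^{d-\theta}$ for all $i\le r$.

Take $j=2$ and $N=2C$. As $\theta\ge1$, all terms in (\ref{eq:lift}) with $k\ge2$ are negative for large $r$. So $M_r(F)=M_{r-1}(f)$, and $\theta+1\in\cR_{d+1}$.

Take $j=3$ and $N=1$, and assume $\theta<2$. A term in (\ref{eq:lift}) can be positive only if $k=O(r^{1-\theta/2})$, so $M_r(F)=O(r^{d+1-3\theta/2})$. The choice $k=\lfloor\eta r^{1-\theta/2}\rfloor$ gives the value $(c\eta-\eta^3+o(1))\,r^{d+1-3\theta/2}$, and $c\eta-\eta^3>0$ for small $\eta>0$. So $\frac32\theta\in\cR_{d+1}$.

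By Theorem \ref{thm:4}, the set $\cR_5$ therefore contains all rationals in $[1,\frac32]\cup[\frac32,\frac94]\cup[2,\frac52]=[1,\frac52]$. The inclusion $\cR_d\cup(\cR_d+1)\subseteq\cR_{d+1}$ then gives the stated interval by induction. Together with Theorem \ref{thm:3}, it also gives the four further values.
\end{proof}

We now compare with the known estimates for a fixed form. Since $E_r=O(1/r)$, Theorem \ref{thm:main}(i) recovers the order $O(1/r^2)$ of \cite[Theorem 5]{KLSV}, though not its explicit constant. It gives the better order $O(r^{-2\theta})$ when $\theta>1$.

For a normalized $f$ and $\eta>0$, let $N(\eta)$ be the least $N$ such that $|x|^N(f+\eta|x|^d)$ has no negative coefficient. The bound of Powers and Reznick \cite{PR} gives $N(\eta)=O(1/\eta)$, and \cite{CPR} characterizes when $N(\eta)$ stays bounded. Theorem \ref{thm:main} gives the growth in all other cases.

\begin{corollary}
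As $\eta\to0$, either $N(\eta)$ is bounded or $N(\eta)\sim(c/\eta)^{1/\theta}$, with $c$ and $\theta$ as in Theorem \ref{thm:main}. For cubics the possible unbounded orders are exactly $\eta^{-1}$, $\eta^{-2/3}$, $\eta^{-1/2}$ and $\eta^{-1/3}$.
\end{corollary}

\begin{proof}
By definition, $N(\eta)+d$ is the least $r\ge d$ with $E_r\le\eta$. Apply Theorems \ref{thm:main} and \ref{thm:3}.
\end{proof}

\begin{remark}
For rational $f$ the exponent is computable. In the proof of Lemma \ref{lem:real} take $\epsilon=2$ and $p=\frac12$, and let $z_j$ range over the whole interval $[pt+\xi_jv-1,\,pt+\xi_jv]$. The requirements on $K$ then form a decidable first-order sentence, which holds for large $K$ by the same argument. So a valid $K$ can be found. By (\ref{eq:sandwich}), $f$ has an exponent if and only if $\phi_2$ is eventually positive, which is decidable. In that case one tests the rationals $\theta$ in turn, until $s^\theta\phi_2(s)$ has a finite positive limit.
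\end{remark}

\begin{remark}
For $d\ge4$, Theorem \ref{thm:d} does not determine $\cR_d$ inside the interval $(d-\frac52,d-1)$, apart from the values $d-2$ and $d-\frac32$. The first open case is whether quartics have infinitely many exponents between $\frac32$ and $3$.
\end{remark}

\end{document}
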